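# Least-squares orthogonalization using reflections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $N$ arbitrary vectors in a real Hilbert space of dimension at least $N$, we study the orthogonal vectors that are nearest to them in the least-squares (LS) sense. Eldar proved that these can be recovered from a semidefinite program (SDP), and characterized them by primal and dual optimality conditions. We give a short, self-contained proof of her theorem.

The proof compares an optimal orthonormal basis with its mirror images. The resulting inequality yields an explicit solution of the dual SDP, and with it the exactness of the relaxation. No duality theorem and no differentiation are used.

*Keywords:* Orthogonalization; Least-squares; Semidefinite programming; Householder reflection; Quantum detection

## 1. Introduction

One way to orthogonalize a set of vectors is to move them as little as possible. Given $\{s_k, 1\le k\le N\}$ in a real Hilbert space $\mathscr H$, the *LS orthogonalization problem* asks for vectors $\{h_k\}$ that minimize

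$$E=\sum_{k=1}^N\|s_k-h_k\|^2\quad\text{subject to}\quad\langle h_m,h_k\rangle=0,\ \ m\ne k. \tag{1}$$

The norms of the $h_k$ are free, and the $s_k$ may be linearly dependent. We assume throughout that $\dim\mathscr H\ge N$. This is implicit in [5], whose main theorem involves $N$ orthonormal vectors.

Eldar studied (1) in [4], and showed in [5, Theorem 1] that it is solved exactly by an SDP relaxation. Her proof applies the Karush–Kuhn–Tucker (KKT) theorem to the relaxation. It then deduces from complementary slackness that the optimal operators have rank at most one, and lifts them to orthonormal vectors.

The same SDP occurs in quantum detection. There the optimality conditions are due to Holevo [8] and to Yuen, Kennedy and Lax [11], and the rank bound to Belavkin [2]; see also [7]. The simplest derivation of the conditions known to us is that of Barnett and Croke [1], which replaces the KKT theorem by a first-order perturbation. That perturbation also takes place in the relaxed problem, so the same chain of slackness, rank bound and lifting is needed to return to (1).

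In this paper we work in the original problem instead. The fact that no reflection improves an optimal orthonormal basis is enough to construct a dual solution. This gives both the exactness of the relaxation and strong duality, without any step of that chain. The remaining assertions of the theorem, which describe *all* optimal solutions, then follow by the usual short arguments, and we include these in full.

Sections 2 and 3 set up the problem and its relaxation, following [5]. Section 4 contains the reflection argument and ends with the theorem. Section 5 relates the argument to earlier proofs.

## 2. The least-squares problem

Let $\mathscr U$ be the span of the $s_k$, let $P$ be the orthogonal projection onto $\mathscr U$, and put $\Sigma_k=s_ks_k^*$. For a bounded operator $A$ we write $A_{\mathscr U}=PAP$. The relation $A\ge B$ means that $A-B$ is symmetric and positive semidefinite (PSD). Vectors $\{q_k\}$ form a *normalized tight frame* for $\mathscr U$ if $\sum_kq_kq_k^*=P$. All indices run from $1$ to $N$.

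Since $\dim\mathscr H\ge N$, every orthogonal set can be written as $h_k=b_ky_k$ with $\{y_k\}$ orthonormal, even when some $h_k$ vanish. Completing the square,

$$E=\sum_k\|s_k\|^2-R(y)+\sum_k\big(b_k-\langle y_k,s_k\rangle\big)^2,\qquad R(y)=\sum_k\langle y_k,s_k\rangle^2. \tag{2}$$

Thus $\{h_k\}$ solves (1) if and only if $\{y_k\}$ maximizes $R$ among orthonormal sets and $b_k=\langle y_k,s_k\rangle$.

## 3. The relaxation and its dual

The relaxed problem is

$$\text{maximize}\quad J(\Pi)=\sum_k\operatorname{Tr}(\Sigma_k\Pi_k)\quad\text{subject to}\quad\Pi_k\ge0,\ \ \sum_k\Pi_k=P. \tag{3}$$

Its constraints give $0\le\Pi_k\le P$, so each $\Pi_k$ has range in $\mathscr U$. Every orthonormal set $\{y_k\}$ yields a feasible point

$$\Pi_k=(Py_k)(Py_k)^*,\qquad\text{with}\quad J(\Pi)=R(y), \tag{4}$$

provided that its span contains $\mathscr U$. For an arbitrary orthonormal set, the operators in (4) have sum at most $P$. Adding the difference to $\Pi_1$ gives a feasible point with $J\ge R(y)$. Hence $\sup R\le\sup J$.

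The dual problem is

$$\text{minimize}\quad T(D)=\operatorname{Tr}(PD)\quad\text{subject to}\quad D\ge\Sigma_k\ \text{ for all }k. \tag{5}$$

If $\Pi$ and $D$ are feasible, then $D_{\mathscr U}\ge\Sigma_k$ and

$$T(D)-J(\Pi)=\sum_k\operatorname{Tr}\big((D_{\mathscr U}-\Sigma_k)\Pi_k\big)\ge0. \tag{6}$$

Equality holds if and only if

$$(D_{\mathscr U}-\Sigma_k)\Pi_k=0\quad\text{for all }k. \tag{7}$$

Both facts follow because, for PSD operators $A,B$ of finite rank, $\operatorname{Tr}(AB)$ is the squared Frobenius norm of $A^{1/2}B^{1/2}$.

## 4. Exactness of the relaxation

### 4.1. Reflecting an optimal basis

Fix an $N$-dimensional subspace $\mathscr V\supseteq\mathscr U$. By compactness, some $\{y_k\}$ maximizes $R$ among the orthonormal bases of $\mathscr V$. Define

$$\Delta=\sum_k\langle y_k,s_k\rangle\,s_ky_k^*,\qquad\text{so that}\qquad\Delta y_k=\Sigma_ky_k,\quad T(\Delta)=R(y). \tag{8}$$

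We claim that $\Delta$ is feasible for (5). The operators $\Delta$ and $\Sigma_k$ map into $\mathscr V$ and vanish on $\mathscr V^\perp$, so it suffices to work in $\mathscr V$.

For a unit vector $x\in\mathscr V$, the reflected vectors $y_k'=y_k-2\langle x,y_k\rangle x$ form another orthonormal basis of $\mathscr V$. Expanding the squares in $R(y')$ gives

$$0\le\tfrac14\big(R(y)-R(y')\big)=\langle x,\Delta x\rangle-\sum_k\langle x,y_k\rangle^2\langle x,s_k\rangle^2 .$$

Keeping only the $j$th term of the sum and rescaling $x$, we obtain

$$\langle x,\Delta x\rangle\ge\frac{\langle x,y_j\rangle^2}{\|x\|^2}\,\langle x,s_j\rangle^2,\qquad 0\ne x\in\mathscr V. \tag{9}$$

This is the desired inequality, apart from the fraction.

To remove the fraction, we move $x$ parallel to $y_j$. Put $G=\Delta-\Sigma_j$, so that $Gy_j=0$ by (8). Take $x=u+ty_j$, where $u\in\mathscr V$ is a unit vector orthogonal to $y_j$. Subtracting $\langle x,s_j\rangle^2$ from both sides of (9),

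$$\langle u,Gu\rangle+t\langle y_j,Gu\rangle\ \ge\ -\frac{\langle u+ty_j,s_j\rangle^2}{1+t^2},\qquad t\in\mathbb R. \tag{10}$$

*Symmetry.* The right side of (10) is at least $-\|s_j\|^2$, and an affine function that is bounded below is constant. Hence $\langle y_j,Gu\rangle=0$ for every such $u$. Together with $Gy_j=0$, this gives $G^*y_j=0$, and therefore $\Delta^*y_j=\Sigma_jy_j=\Delta y_j$. Since $j$ is arbitrary, $\Delta$ is symmetric.

*Positivity.* The right side of (10) has supremum $0$: it vanishes for some $t$ if $\langle y_j,s_j\rangle\ne0$, and otherwise it tends to $0$ as $t\to\infty$. Hence $\langle u,Gu\rangle\ge0$. As $G$ is symmetric and $Gy_j=0$, it follows that $G\ge0$. This proves the claim.

Now (6) and (8) give

$$R(y)\le\sup R\le\sup J\le\inf T\le T(\Delta)=R(y),$$

where $\sup R$ is taken over all orthonormal sets of $N$ vectors in $\mathscr H$. Consequently

$$\max R=\max J=\min T, \tag{11}$$

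and the three optima are attained by $\{y_k\}$, by (4), and by $\Delta$.

### 4.2. Description of all optimal solutions

Let $\widehat D$ be any solution of (5). By (6) and (11), a feasible $\Pi$ solves (3) if and only if (7) holds with $D=\widehat D$. For $\Pi_k=q_kq_k^*$, this condition reads $(\widehat D_{\mathscr U}-\Sigma_k)q_k=0$.

If $\Pi$ is optimal, summing (7) over $k$ gives $\sum_k\Sigma_k\Pi_k=\widehat D_{\mathscr U}$, and so

$$\sum_k\Sigma_k\Pi_k=\sum_k\Pi_k\Sigma_k,\qquad\sum_k\Sigma_k\Pi_k\ge\Sigma_j\quad\text{for all }j. \tag{12}$$

Conversely, if a feasible $\Pi$ satisfies (12), then $D=\sum_k\Sigma_k\Pi_k$ is feasible for (5) and $T(D)=J(\Pi)$. Thus $\Pi$ is optimal.

The operator $\widehat D_{\mathscr U}\ge\frac1N\sum_k\Sigma_k$ is injective on $\mathscr U$. For an optimal $\Pi$, the equation $\widehat D_{\mathscr U}\Pi_k=s_ks_k^*\Pi_k$ therefore forces $\operatorname{rank}\Pi_k\le1$. Hence $\Pi_k=q_kq_k^*$, where $\{q_k\}$ is a normalized tight frame for $\mathscr U$.

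Such a frame is the projection of an orthonormal set, by Naimark's construction (see [6]). Indeed, $u\mapsto\sum_k\langle q_k,u\rangle y_k$ is an isometry of $\mathscr U$ into $\mathscr V$, so it extends to an orthogonal operator $O$ on $\mathscr V$. The orthonormal vectors $\hat y_k=O^*y_k$ satisfy $\langle\hat y_k,u\rangle=\langle q_k,u\rangle$ for $u\in\mathscr U$, that is, $P\hat y_k=q_k$. Any orthonormal set with these projections has $R(\hat y)=J(\Pi)$, and so maximizes $R$.

Finally, let $\{\hat y_k\}$ be any maximizer of $R$ in $\mathscr H$. Put $q_k=P\hat y_k$ and $W=P-\sum_kq_kq_k^*\ge0$. Adding $W$ to the $j$th operator of $\{q_kq_k^*\}$ gives a feasible point of value $R(\hat y)+\langle s_j,Ws_j\rangle$. By (11), $Ws_j=0$ for every $j$, so $W=0$. Thus $\{q_kq_k^*\}$ is feasible and solves (3).

Together with (2), these facts prove the following theorem.

**Theorem 1** (Eldar [5]). *Let $\{s_k,1\le k\le N\}$ be vectors with span $\mathscr U$ in a real Hilbert space of dimension at least $N$. Then problems (1), (3) and (5) have solutions, and*

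$$\sum_k\|s_k\|^2-\min E=\max J=\min T.$$

*Call vectors $\{\hat q_k\}$ optimal if the operators $\widehat\Pi_k=\hat q_k\hat q_k^*$ solve (3). Then:*

1. *Every solution of (3) has the form $\widehat\Pi_k=\hat q_k\hat q_k^*$, where $\{\hat q_k\}$ is a normalized tight frame for $\mathscr U$.*
2. *Vectors $\{\hat q_k\}$ are optimal if and only if $\sum_k\hat q_k\hat q_k^*=P$ and the operators $\hat q_k\hat q_k^*$ satisfy (12).*
3. *For every optimal $\{\hat q_k\}$ there are orthonormal vectors $\{\hat y_k\}$ with $P\hat y_k=\hat q_k$. The solutions of (1) are exactly the sets $\hat h_k=\langle\hat q_k,s_k\rangle\hat y_k$ obtained from such pairs.*
4. *If $\widehat D$ is any solution of (5), then a normalized tight frame $\{\hat q_k\}$ for $\mathscr U$ is optimal if and only if $(\widehat D_{\mathscr U}-\Sigma_k)\hat q_k=0$ for all $k$.*

The printed statement in [5] interchanges $\hat y_k$ and $\hat q_k$ in the projection formula and calls the dual a maximization. It also leaves the frame condition in part 4 implicit. On these three points we have followed the derivation in [5].

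Section 4.1 used the maximality of $\{y_k\}$ only against reflections. It therefore also shows that *an orthonormal basis of an $N$-dimensional space $\mathscr V\supseteq\mathscr U$ maximizes $R$ globally if and only if no single reflection of $\mathscr V$ increases $R$.*

## 5. Connection with earlier proofs

In quantum detection, (3) is the problem of discriminating pure states with minimum error, and $\Delta$ is known as the Lagrange operator. The identity (6) and the slackness, rank and lifting arguments of Section 4.2 are standard [2,5,6,7,11]. The contribution of this paper is the passage from (8) to (11), which we have not found in the literature.

The closest argument is that of Barnett and Croke [1]. For a unit vector $x\in\mathscr U$, they replace $\Pi_k$ by

$$(I-\varepsilon xx^*)\,\Pi_k\,(I-\varepsilon xx^*)+\delta_{jk}\,\varepsilon(2-\varepsilon)\,xx^*$$

and expand $J$ to first order at $\varepsilon=0$. Tyson [10] uses modifications of this kind with $0\le\varepsilon\le2$ to obtain quantitative estimates. In both papers the comparison with $\Sigma_j$ comes from the last term. This term can raise the rank, so the move is not available in the LS problem.

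A reflection is the endpoint $\varepsilon=2$, at which the last term disappears. Inequality (10) shows that the quadratic term of the expansion, which those arguments discard, supplies both the comparison with $\Sigma_j$ and the symmetry of $\Delta$. This is what allows (11) to be proved directly from orthonormal bases. The argument of [1] is also short, and it covers PSD operators $\Sigma_k$ of any rank. Ours uses $\Sigma_j=s_js_j^*$ in the positivity step, and in exchange reaches exactness without slackness, rank reduction or lifting.

Two further precedents should be mentioned. Bolla et al. [3] show that the multiplier matrix is symmetric and PSD at a global maximum of a sum of positive definite quadratic forms over orthonormal vectors. This corresponds to the weaker conclusion $\Delta\ge0$. The idea of obtaining a semidefinite certificate by comparing a global optimum with distant feasible points is familiar from the trust-region problem [9].
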